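\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Axiomatizing the Shapley-Shubik index for games with several levels of approval without average convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Kurz, Moyouwou, and Touyem characterized the Shapley-Shubik index for $(j,k)$~simple games by an axiom that makes power an affine function of an associated
  average game. We show that this affine dependence need not be assumed. For at least three players and $k\ge 3$ output levels, the index is characterized by
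  efficiency, the null player property, transfer, and equal treatment of players who are equivalent in the average game. For at least three players, $k=2$, and $j\ge 3$,
  these axioms are satisfied exactly by the affine combinations of the index with the classical Shapley-Shubik index of the game without intermediate votes.
  For two players we determine all pairs $(j,k)$ for which the axioms give uniqueness. For interval simple games they determine the index up to composition with
  an additive function, so that adding non-negativity gives a characterization.

  \vskip 3mm
  \noindent {\it Math. Subj. Class. (2020)}: Primary 91B12; Secondary 91A12.

  \noindent {\it JEL Class.}: C71, D71.
\end{abstract}

\section{Introduction}
\label{sec_intro}

The power index of Shapley and Shubik \cite{ShapleyShubik} is the restriction of the Shapley value \cite{Shapley} to simple games. Dubey \cite{Dubey} proved that four
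axioms single it out: efficiency, symmetry, the null player property, and transfer. Several of these have since been relaxed or replaced, see
\cite{Abe,EinyHaimanko,LaruelleValenciano}. Committees with $j$ ordered ways to vote and $k$ ordered outcomes are described by the $(j,k)$ simple games of
Freixas and Zwicker \cite{FreixasZwicker}. Building on the treatment of abstention in \cite{FelsenthalMachover}, Freixas \cite{Freixas2005} defined a Shapley-Shubik index
$\Phi$ for these games. Here Dubey's axioms are no longer enough. The characterizations in \cite{BernardiFreixas,Freixas2019} supplement the classical axioms by a
condition on the behavior of the index in unanimity games.

The situation is similar for interval simple games, in which votes and outcomes range over $[0,1]$. Kurz \cite{Kurz2014} introduced the corresponding index $\Psi$ and
conjectured that Dubey's axioms characterize it. The conjecture was refuted in \cite{KMT2019}, where $\Psi$ is characterized with the help of a rule for sharing increments
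and a condition on limits of step functions.

The work closest to ours is that of Kurz, Moyouwou, and Touyem \cite{KMT}. They attach to each game $v$ a TU game $\widetilde v$, its average game, whose Shapley value is
$\Phi(v)$. Their main result \cite[Theorem 5.1]{KMT} characterizes $\Phi$ by efficiency, symmetry, the null player property, and \emph{average convexity}, and the same axioms
characterize $\Psi$. Average convexity asks that every identity between convex combinations of average games also holds between the power distributions. So it postulates
that power is an affine function of $\widetilde v$, and the remaining axioms only have to identify this function on a basis.

Our aim is to derive the affine dependence. We keep Dubey's list and change only its symmetry axiom: two players are to have equal power if they are equivalent in the
average game. We call this \emph{average symmetry}. Transfer and average symmetry both follow from symmetry and average convexity, while the converse fails
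(Proposition~\ref{prop_relations} and Example~\ref{ex_strict}). For $n\ge 3$ players our main result, Theorem~\ref{thm_main}, lists all indices that satisfy the four axioms.
If $k\ge 3$ or $j=2$, the only one is $\Phi$. If $k=2$ and $j\ge 3$, uniqueness fails by exactly one parameter: the solutions are $\lambda\Phi+(1-\lambda)\Phi^{\bz}$ with $\lambda\in\R$, where
$\Phi^{\bz}$ ignores all intermediate votes. A dummy axiom in place of the null player property removes this parameter. For $n=2$ the four axioms characterize $\Phi$ if and only if
$j=k=2$ or $(j-2)(k-2)\ge 2$ (Theorem~\ref{thm_two}).

As a consequence we see, for all $n\ge 2$, how little of average convexity the theorem of \cite{KMT} needs (Theorem~\ref{thm_invariance}). If $k\ge 3$ or $j=2$, two of its special
cases suffice, namely transfer and the requirement that games with equal average games have equal power distributions. For $k=2$ and $j\ge 3$ they do not suffice, but one
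further instance of the axiom does. For interval simple games with $n\ge 2$ our four axioms are satisfied exactly by the indices $\varphi\circ\Psi$, where $\varphi\colon\R\to\R$ is additive and
$\varphi(1)=1$ (Theorem~\ref{thm_interval}). Hence the conjecture from \cite{Kurz2014} becomes true for non-negative indices once symmetry is read in the average game.

Section~\ref{sec_prelim} fixes the notation, and Section~\ref{sec_index} presents the indices and compares the axioms. In Section~\ref{sec_increments} we study how an index reacts
to a small change of the game. The characterizations follow in Section~\ref{sec_char} for $(j,k)$ simple games and in Section~\ref{sec_interval} for interval simple games.

\section{Preliminaries}
\label{sec_prelim}

Throughout, $N=\{1,\dots,n\}$ is a set of $n\ge 2$ players. For integers $j,k\ge 2$ we put $m=j-1$, $J=\{0,\dots,m\}$, and $K=\{0,\dots,k-1\}$. The elements of $J^n$ are called
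\emph{profiles} and are ordered componentwise. Bold symbols such as $\bz$ and $\bmm$ are constant vectors, $e^i$ is the $i$th unit vector, and $x_S$, $x_{-S}$ are the restrictions
of $x$ to $S$ and to $N\setminus S$. The size of a coalition $S$ is $s$. For a statement $A$, the number $[A]$ is $1$ if $A$ holds and $0$ otherwise. A profile splits the players into
$$
  T(x)=\{i: x_i=m\},\qquad M(x)=\{i:0<x_i<m\},\qquad Z(x)=\{i:x_i=0\}.
$$
We use the same notation for profiles of a subset of the players.

\begin{definition}
  A \emph{$(j,k)$ simple game} is a monotone map $v\colon J^n\to K$ with $v(\bz)=0$ and $v(\bmm)=k-1$. An \emph{interval simple game} is a monotone map
  $v\colon[0,1]^n\to[0,1]$ with $v(\bz)=0$ and $v(\bo)=1$. For the latter we put $J=K=[0,1]$ and $m=1$.
\end{definition}

Until Section~\ref{sec_interval}, a game is a $(j,k)$ simple game unless we say otherwise. Player $i$ is \emph{null} in $v$ if $v(x)$ does not depend on $x_i$. If $\tau$ is the transposition of
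two players $i$ and $h$, we put $(\tau v)(x)=v(\tau x)$, and we call $i$ and $h$ \emph{equivalent} in $v$ if $\tau v=v$. The pointwise maximum $u\vee v$ and minimum $u\wedge v$ of two games
are games.

It is convenient to view games as sets. Let
$$
  \Omega=\big(J^n\setminus\{\bz,\bmm\}\big)\times\big(K\setminus\{0\}\big),\qquad H(v)=\{(x,l)\in\Omega: l\le v(x)\},
$$
and order $\Omega$ by
$$
  (x,l)\preceq(x',l')\quad\Longleftrightarrow\quad x\le x'\text{ and } l\ge l'.
$$
Then $v\mapsto H(v)$ is a bijection from the $(j,k)$ simple games onto the upward closed subsets of $\Omega$, and it turns $\vee,\wedge$ into $\cup,\cap$. The smallest game $o$ has
$H(o)=\emptyset$. To \emph{add} a set $D$ to a game $u$ means to pass to the game with set $H(u)\cup D$. If $C\subseteq\Omega$ is an antichain, we define the game $u_C$ by
$$
  H(u_C)=\{q\in\Omega: q\succ p\text{ for some }p\in C\}.
$$
This set is disjoint from $C$, and every subset of $C$ can be added to $u_C$. A transposition acts on $\Omega$ by $\tau(x,l)=(\tau x,l)$. If $\tau C=C$, then $\tau u_C=u_C$.

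A \emph{TU game} is a map $w\colon 2^N\to\R$ with $w(\emptyset)=0$. Its \emph{Shapley value} is
$$
  \Sh_i(w)=\sum_{i\in S\subseteq N}\frac{(s-1)!(n-s)!}{n!}\big(w(S)-w(S\setminus\{i\})\big).
$$
Players $i$ and $h$ are \emph{equivalent} in $w$ if $w(S\cup\{i\})=w(S\cup\{h\})$ for all $S\subseteq N\setminus\{i,h\}$. Player $i$ is a \emph{dummy} in $w$ if
$w(S\cup\{i\})=w(S)+w(\{i\})$ for all $S\subseteq N\setminus\{i\}$.

\section{The Shapley-Shubik index and the average game}
\label{sec_index}

\begin{definition}[{\cite[Definition 4.1]{KMT}}]
  The \emph{average game} of a $(j,k)$ simple game $v$ is the TU game
  $$
    \widetilde v(S)=\frac{1}{j^n(k-1)}\sum_{x\in J^n}\big(v(\bmm_S,x_{-S})-v(\bz_S,x_{-S})\big).
  $$
\end{definition}

The index $\Phi$ was defined in \cite{Freixas2005} through a roll call with uniformly random votes. By \cite[Theorem 4.1]{KMT} we have $\Phi(v)=\Sh(\widetilde v)$, and the reader
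may take this as the definition. Raising the outcome at a single profile $x$ by one unit changes $\widetilde v(S)$ by
\begin{equation}
  \label{eq_effect}
  \frac{j^{s-n}}{k-1}\Big([S\subseteq T(x)]-[S\subseteq Z(x)]\Big).
\end{equation}

We need a second index, which is a member of the parametric family in \cite[Section 3]{KMT}. For $1\le l\le k-1$ let $v^{(l)}$ be the ordinary simple game
$v^{(l)}(S)=[v(\bmm_S,\bz_{-S})\ge l]$, and put
$$
  \Phi^{\bz}(v)=\frac1{k-1}\sum_{l=1}^{k-1}\Sh\big(v^{(l)}\big).
$$
For $k=2$ this is the classical Shapley-Shubik index of the committee in which intermediate votes are forbidden.

\begin{example}[{cf.~\cite[Propositions 3.3 and 5.1]{KMT}}]
  \label{ex_test}
  Let $v^*(x)=(k-1)[x_1\ge 1\text{ and }x_2=m]$. Its average game is $S\mapsto\frac1j[1\in S]+\frac{j-1}{j}[2\in S]$, in which every player is a dummy. We have
  $\Phi_1(v^*)=\frac1j$ and $\Phi^{\bz}_1(v^*)=\frac12$, so that $\Phi\ne\Phi^{\bz}$ for $j\ge 3$.
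\end{example}

A \emph{power index} is a map $F$ from the set of games, for fixed $n$, $j$, and $k$, to $\R^n$.

\begin{definition}
  \label{def_axioms}
  We consider the following axioms, each required for all games and players involved.
  \begin{itemize}
    \item \emph{Efficiency} (E): $\sum_{i\in N}F_i(v)=1$.
    \item \emph{Symmetry} (S): $F_i(v)=F_h(v)$ if $i$ and $h$ are equivalent in $v$.
    \item \emph{Null player property} (NP): $F_i(v)=0$ if $i$ is null in $v$.
    \item \emph{Transfer} (T): $F(u)+F(v)=F(u\vee v)+F(u\wedge v)$.
    \item \emph{Average convexity} (AC): if two convex combinations $\sum_r a_r\widetilde{u_r}$ and $\sum_r b_r\widetilde{v_r}$ are equal, then
          $\sum_r a_rF(u_r)=\sum_r b_rF(v_r)$.
    \item \emph{Average symmetry} (AS): $F_i(v)=F_h(v)$ if $i$ and $h$ are equivalent in $\widetilde v$.
    \item \emph{Average invariance} (AI): $F(u)=F(v)$ if $\widetilde u=\widetilde v$.
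    \item \emph{Average dummy property} (AD): $F_i(v)=\widetilde v(\{i\})$ if $i$ is a dummy in $\widetilde v$.
  \end{itemize}
\end{definition}

The first five axioms are as in \cite{KMT}. Equivalent players of $v$ are equivalent in $\widetilde v$, and a null player of $v$ is a dummy of worth zero in $\widetilde v$. So (AS) implies (S),
and (AD) implies (NP). Since $\widetilde v$ is linear in $v$ and $\widetilde v(N)=1$, the standard properties of the Shapley value show that $\Phi$ satisfies all eight axioms.
Likewise, each index $v\mapsto\Sh(v^{(l)})$, and hence $\Phi^{\bz}$, satisfies (E), (S), (NP), and (T).

\begin{proposition}
  \label{prop_relations}
  (AC) implies (T) and (AI). Together, (S), (T), and (AI) imply (AS).
\end{proposition}
\begin{proof}
  (AI) is the case of (AC) with one game on each side. For (T), apply (AC) to $\frac12\widetilde u+\frac12\widetilde v=\frac12\widetilde{u\vee v}+\frac12\widetilde{u\wedge v}$.

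  Let $i$ and $h$ be equivalent in $\widetilde v$, and let $\tau$ be their transposition. Then $\widetilde{\tau v}=\widetilde v$, so (AI) and (T) give
  $2F(v)=F(v)+F(\tau v)=F(v\vee\tau v)+F(v\wedge\tau v)$. The last two games are invariant under $\tau$. Hence (S) gives $F_i(v)=F_h(v)$.
\end{proof}

Even for efficient indices, (T) and (AS) are strictly weaker than (S) and (AC).

\begin{example}
  \label{ex_strict}
  Let $n\ge 3$, $\chi_i(v)=[v(e^i)=k-1]$, and $F_i=\chi_i+\frac1n\big(1-\sum_h\chi_h\big)$. Clearly $F$ satisfies (E) and (T). Suppose that $\chi_i(v)=1$ and $\chi_h(v)=0$.
  Then $v(x)=k-1$ whenever $x_i\ge 1$. The number $j(k-1)\big(\widetilde v(N\setminus\{h\})-\widetilde v(N\setminus\{i\})\big)$ equals
  $$
    \sum_{a\in J}\big(v(\bmm-ae^h)-v(\bmm-ae^i)\big)+\sum_{a\in J}\big(v(ae^i)-v(ae^h)\big).
  $$
  All summands are non-negative and $v(e^i)>v(e^h)$, so $i$ and $h$ are not equivalent in $\widetilde v$. Thus $F$ satisfies (AS). However, the games $u(x)=(k-1)[x_1=x_2=m]$ and
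  $v(x)=k-1-u(\bmm-x)$ have the same average game, while $\chi(u)=\bz$ and $\chi(v)=e^1+e^2$. So $F$ violates (AI) and (AC).
\end{example}

Two output levels are special for the following reason.

\begin{proposition}
  \label{prop_floor}
  If $k=2$, then $\Phi^{\bz}(v)=\Sh(\lfloor\widetilde v\rfloor)$ for every game $v$. In particular, $\Phi^{\bz}$ then satisfies (AS) and (AI).
\end{proposition}
\begin{proof}
  Put $w=v^{(1)}$. We have $0\le\widetilde v(S)\le 1$, and $\widetilde v(S)=1$ holds iff $v(\bmm_S,x_{-S})=1$ and $v(\bz_S,x_{-S})=0$ for all $x$. By monotonicity this means
  $w(S)=1$ and $w(N\setminus S)=0$. Hence
  $$
    \lfloor\widetilde v(S)\rfloor=w(S)-w(S)\,w(N\setminus S).
  $$
  The subtracted TU game takes equal values on complementary coalitions. Its Shapley value is zero, since $S$ and $N\setminus S$ have opposite coefficients in $\Sh_i$.
\end{proof}

\section{The increments of a power index}
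\label{sec_increments}

We call $W\subseteq\Omega$ an \emph{amendment} if $W=H(v)\setminus H(u)$ for two games $u\le v$. Under (T) the effect of an amendment does not depend on the game that is amended.
For simple games this reading of transfer is known from \cite{DubeyEinyHaimanko,LaruelleValenciano}. The next lemma is a standard fact on valuations of set lattices, which we prove
for completeness.

\begin{lemma}
  \label{lemma_valuation}
  Let $F$ be a power index for $(j,k)$ simple games or for interval simple games that satisfies (T). For $u\le v$, the vector $\nu(W)=F(v)-F(u)$ depends only on $W=H(v)\setminus H(u)$.
  If an amendment $W$ is the disjoint union of amendments $W_1,\dots,W_r$, then $\nu(W)=\nu(W_1)+\dots+\nu(W_r)$.
\end{lemma}
\begin{proof}
  Suppose that $u'\le v'$ define the same $W$, and put $w=u\vee u'$. Then $v\wedge w=u$, $v'\wedge w=u'$, and $v\vee w=v'\vee w$. By (T), both $F(v)-F(u)$ and $F(v')-F(u')$ equal
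  $F(v\vee w)-F(w)$.

  For an arbitrary game $w$, the game $u\vee(v\wedge w)$ lies between $u$ and $v$. It shows that $W\cap H(w)$ and $W\setminus H(w)$ are amendments whose values add up to $\nu(W)$.
  Split $W$ and $W_1,\dots,W_r$ in this way, successively along all games used to define them. The non-empty parts obtained from $W$ are the same as those obtained from
  $W_1,\dots,W_r$ together, and $\nu(\emptyset)=\bz$.
\end{proof}

For $(j,k)$ simple games every singleton is an amendment. We call $c(p)=\nu(\{p\})\in\R^n$ the \emph{increment} of $F$ at $p\in\Omega$ and obtain
\begin{equation}
  \label{eq_sum}
  F(v)=F(o)+\sum_{p\in H(v)}c(p).
\end{equation}
Every player is null in some game, so a constant index with (NP) is zero. Therefore \emph{an index with (T) and (NP) is determined by its increments}.

We will subtract indices from each other. So let us call $F$ \emph{admissible} if it satisfies (NP), (T), and (AS), and $\sum_iF_i(v)$ does not depend on $v$. The admissible indices
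form a vector space. The entries of each increment of an admissible index sum to zero.

\begin{lemma}
  \label{lemma_line}
  Let $F$ be admissible, $i\in N$, $1\le l\le k-1$, and $y\in J^{N\setminus\{i\}}\setminus\{\bz,\bmm\}$. Then $\sum_{x:\,x_{-i}=y}c_i(x,l)=0$.
\end{lemma}
\begin{proof}
  Let $v(x)$ be $k-1$ if $x_{-i}=\bmm$, be $l$ for all other $x$ with $x_{-i}\ge y$, and be $0$ elsewhere. Lowering $v$ to $l-1$ on the profiles with $x_{-i}=y$ gives another game $u$.
  Player $i$ is null in both games, and the sum equals $F_i(v)-F_i(u)$.
\end{proof}

The difficulty in using (AS) is that it only speaks about actual games, which are monotone and integer-valued. Antichains will provide enough of them.
Fix an ordered pair $(i,h)$ of distinct players with transposition $\tau$, and put $N'=N\setminus\{i,h\}$. We write profiles as $(a,b,y)$ with $a=x_i$, $b=x_h$, and $y=x_{N'}$, and we set
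$$
  d(p)=c_i(p)-c_h(p),\qquad Q=\{(x,l)\in\Omega:x_i>x_h\}.
$$
Let $(\epsilon_R)_{R\subseteq N'}$ be linearly independent symbols. The \emph{label} of an element $p=((a,b,y),l)$ of $Q$ is
$$
  \sigma(p)=[a=m]\,\epsilon_{T(y)}+[b=0]\,\epsilon_{Z(y)}.
$$
For a set $A$, we write $d(A)$ and $\sigma(A)$ for the sums over its elements.

\begin{lemma}
  \label{lemma_exchange}
  Let $F$ be admissible.
  \begin{itemize}
    \item[(a)] We have $d(\tau p)=-d(p)$ for all $p\in\Omega$.
    \item[(b)] If $A,B\subseteq Q$ are disjoint, $A\cup B$ is an antichain, and $\sigma(A)=\sigma(B)$, then $d(A)=d(B)$.
    \item[(c)] Every increment $c(x,l)$ is constant on each of $T(x)$, $M(x)$, and $Z(x)$.
  \end{itemize}
\end{lemma}
\begin{proof}
  (a) The set $C=\{p,\tau p\}$ is a $\tau$-invariant antichain with one or two elements. Players $i$ and $h$ are equivalent in $u_C$ before and after adding $C$. Hence $d(C)=0$.

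  (b) We claim that $C=A\cup B\cup\tau A\cup\tau B$ is an antichain. Since $\tau$ preserves $\preceq$, it is enough to exclude $p\preceq\tau q$ for $p=(x,l)$ and $q=(x',l')$ in $A\cup B$.
  This relation would give $x_h<x_i\le x'_h<x'_i$, $x_{N'}\le x'_{N'}$, and $l\ge l'$. Then $p\prec q$, a contradiction.

  Let $v$ arise from $u_C$ by adding $A\cup\tau B$, and let $v'$ arise by adding $B\cup\tau B$. Players $i$ and $h$ are equivalent in $u_C$ and in $v'$. Take $S\subseteq N'$.
  By (\ref{eq_effect}), adding $p=((a,b,y),l)\in Q$ to a game $w$ changes $\widetilde w(S\cup\{i\})-\widetilde w(S\cup\{h\})$ by
  $$
    \frac{j^{s+1-n}}{k-1}\Big([a=m][S\subseteq T(y)]+[b=0][S\subseteq Z(y)]\Big),
  $$
  which is a linear function of $\sigma(p)$. Adding $\tau p$ has the opposite effect. As $\sigma(A)=\sigma(B)$, players $i$ and $h$ are equivalent in $\widetilde v$. So $F_i-F_h$ vanishes at
  $v$ and at $v'$. By (\ref{eq_sum}) the difference of these two values is $d(A)-d(B)$.

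  (c) If $x_i=x_h$, use (a). If $m>x_i>x_h>0$, the label of $(x,l)$ is zero, and we use (b) with $A=\{(x,l)\}$ and $B=\emptyset$.
\end{proof}

\section{A characterization for $(j,k)$ simple games}
\label{sec_char}

We first determine the increments at profiles with an intermediate vote, and then those at the remaining profiles.

\begin{lemma}
  \label{lemma_intermediate}
  Let $n\ge 3$, $j\ge 3$, and let $F$ be admissible. There is a $\lambda\in\R$ such that the increments of $F-\lambda\Phi$ vanish at all $(x,l)$ with $M(x)\ne\emptyset$.
\end{lemma}
\begin{proof}
  \emph{Step 1: for each pair $(i,h)$ and each $R\subsetneq N'$, the function $d$ is constant on the elements of $Q$ with label $\epsilon_R$.} These elements are of two kinds:
  \begin{align*}
    &((m,b,y),l) &&\text{with } 0<b<m \text{ and } T(y)=R,\\
    &((a,0,y'),l') &&\text{with } 0<a<m \text{ and } Z(y')=R.
  \end{align*}
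  Fix $g\in N'\setminus R$, so that always $y_g<m$ and $y'_g>0$. Since $m>a$, two elements of different kinds are incomparable whenever $y_g<y'_g$. Choose $p^*$ of the first kind with
  $y_g=0$ and $q^*$ of the second kind with $y'_g=m$. By Lemma~\ref{lemma_exchange}(b), $d$ equals $d(q^*)$ on all elements of the first kind, including $p^*$, and it equals $d(p^*)$ on all
  elements of the second kind.

  \emph{Step 2: this constant depends only on $|R|$.} For a coalition $T$ with $1\le|T|\le n-2$ let $x^T=(\bmm_T,\bo_{-T})$. By Lemma~\ref{lemma_exchange}(c), the number
  $\alpha(T)=c_i(x^T,1)-c_h(x^T,1)$ is the same for all $i\in T$ and $h\notin T$. The constant in Step~1 is $\alpha(R\cup\{i\})$, and Lemma~\ref{lemma_exchange}(a) gives
  $\alpha(R\cup\{i\})=\alpha(R\cup\{h\})$. Any two coalitions of equal size are linked by such swaps. So we may write $\alpha(T)=\alpha_{|T|}$. We also put $\alpha_0=0$.

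  \emph{Step 3: a formula for the increments.} Call $x$ \emph{regular} if $M(x)\neq\emptyset$ and both $t=|T(x)|$ and $z=|Z(x)|$ are at most $n-2$. Let $x$ be regular and $g\in M(x)$.
  For $i\in T(x)$, the first two steps applied to the pair $(i,g)$ give $c_i(x,l)-c_g(x,l)=\alpha_t$. For $h\in Z(x)$, the pair $(g,h)$ gives $c_g(x,l)-c_h(x,l)=\alpha_z$.
  Since $c(x,l)$ is constant on $M(x)$ and has sum zero, we get for all $i\in N$
  \begin{equation}
    \label{eq_regular}
    c_i(x,l)=\alpha_t\Big([i\in T(x)]-\frac tn\Big)-\alpha_z\Big([i\in Z(x)]-\frac zn\Big).
  \end{equation}

  \emph{Step 4: the choice of $\lambda$.} By (\ref{eq_effect}), raising the outcome at $x^{\{1\}}$ increases $\widetilde v(\{1\})$ and changes no other value of $\widetilde v$. So the admissible index
  $\Phi$ has $\alpha_1>0$, and we can choose $\lambda$ such that $F-\lambda\Phi$ has $\alpha_1=0$. From now on $c$ and $\alpha$ refer to $F-\lambda\Phi$.

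  Let $1\le t\le n-3$, $|T|=t$, and $i\notin T$. All profiles that agree with $x^T$ outside $i$ are regular. Lemma~\ref{lemma_line} and (\ref{eq_regular}) yield
  $$
    \alpha_{t+1}\Big(1-\frac{t+1}n\Big)-m\,\alpha_t\,\frac tn-\alpha_1\Big(1-\frac1n\Big)=0.
  $$
  By induction $\alpha_1=\dots=\alpha_{n-2}=0$, so the increments vanish at all regular profiles.

  Finally let $x$ be non-regular with $M(x)\ne\emptyset$. Then $M(x)=\{g\}$ for some player $g$, and $x_{-g}\in\{\bz,\bmm\}$. Since $n\ge 3$, any change in the vote of one player $i\ne g$ makes $x$ regular.
  So Lemma~\ref{lemma_line} gives $c_i(x,l)=0$ for all $i\ne g$, and then also $c_g(x,l)=0$.
\end{proof}

The first half of the next proof is essentially Dubey's theorem, applied to one output level at a time.

\begin{lemma}
  \label{lemma_vertices}
  Let $n\ge 3$ and let $G$ be an admissible index whose increments vanish at all $(x,l)$ with $M(x)\ne\emptyset$. Then $G$ is a multiple of $\Phi^{\bz}$. If $j,k\ge 3$, then $G=0$.
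\end{lemma}
\begin{proof}
  Let $\emptyset\ne S\subsetneq N$. The increment at $((\bmm_S,\bz_{-S}),l)$ is constant on $S$ and on $N\setminus S$ and has sum zero. So for some number $\beta(S,l)$ its entries are
  $$
    \beta(S,l)\frac{(s-1)!(n-s)!}{n!}\ \text{ on }S,\qquad -\beta(S,l)\frac{s!(n-s-1)!}{n!}\ \text{ on }N\setminus S.
  $$
  For $1\le s\le n-2$ and $i\notin S$, Lemma~\ref{lemma_line} reads $\beta(S\cup\{i\},l)=\beta(S,l)$. As $n\ge 3$, these equations link all non-empty proper coalitions, so that
  $\beta(S,l)=\beta_l$. Comparing increments gives
  $$
    G(v)=\sum_{l=1}^{k-1}\beta_l\Sh\big(v^{(l)}\big).
  $$

  Now take $(i,h)=(1,2)$, and consider $p=((m,0,\bz),1)$ and $q=((m,0,\bmm),l)$ with $l\ge 2$. They are incomparable, because $q$ has the strictly larger profile and the strictly larger
  output level. Both have the label $\epsilon_\emptyset+\epsilon_{N'}$. Since $d(p)=\beta_1/(n-1)$ and $d(q)=\beta_l/(n-1)$, Lemma~\ref{lemma_exchange}(b) gives $\beta_l=\beta_1$.
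  Hence $G=(k-1)\beta_1\Phi^{\bz}$.

  If $j,k\ge 3$, we can also use
  $$
    q_1=((1,0,\bmm),1),\qquad q_2=((m,1,\bmm),2),
  $$
  which have the labels $\epsilon_\emptyset$ and $\epsilon_{N'}$. The profiles of $p$ and $q_1$ are incomparable, and $q_2$ has a strictly larger profile and a strictly larger output level than both. So
  $\{p,q_1,q_2\}$ is an antichain, and Lemma~\ref{lemma_exchange}(b) gives $d(p)=d(q_1)+d(q_2)$. The right-hand side is zero, as both profiles contain an intermediate vote. Thus $\beta_1=0$.
\end{proof}

\begin{theorem}
  \label{thm_main}
  Let $n\ge 3$ and let $F$ be a power index for $(j,k)$ simple games.
  \begin{itemize}
    \item[(a)] If $k\ge 3$ or $j=2$, then $F$ satisfies (E), (NP), (T), and (AS) if and only if $F=\Phi$.
    \item[(b)] If $k=2$ and $j\ge 3$, then $F$ satisfies (E), (NP), (T), and (AS) if and only if $F=\lambda\Phi+(1-\lambda)\Phi^{\bz}$ for some $\lambda\in\R$.
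  \end{itemize}
\end{theorem}
\begin{proof}
  \underline{\emph{Existence}}: The index $\Phi$ satisfies the four axioms, and for $k=2$ so does $\Phi^{\bz}$ by Proposition~\ref{prop_floor}. The axioms are preserved under affine combinations.

  \underline{\emph{Uniqueness}}: Let $F$ satisfy the axioms, so that it is admissible. If $j=2$, there are no intermediate votes. By Lemma~\ref{lemma_vertices} both $F$ and $\Phi$ are multiples of
  $\Phi^{\bz}$, and (E) gives $F=\Phi^{\bz}=\Phi$. If $j\ge 3$, Lemmas~\ref{lemma_intermediate} and~\ref{lemma_vertices} give $F=\lambda\Phi+\mu\Phi^{\bz}$, where $\mu=0$ if $k\ge 3$. By (E) we have
  $\lambda+\mu=1$.
\end{proof}

We have used Lemma~\ref{lemma_exchange}(b) only with $|A|+|B|\le 3$. So in Theorem~\ref{thm_main} it is enough to impose (AS), for a pair $i,h$, on the games that arise by at most three
unit increases of the outcome from a game in which $i$ and $h$ are equivalent.

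\begin{corollary}
  \label{cor_dummy}
  For $n\ge 3$ and all $j,k\ge 2$, a power index $F$ satisfies (E), (T), (AS), and (AD) if and only if $F=\Phi$.
\end{corollary}
\begin{proof}
  Since (AD) implies (NP), only case (b) of Theorem~\ref{thm_main} needs an argument. There, (AD) and Example~\ref{ex_test} give $\frac{\lambda}{j}+\frac{1-\lambda}{2}=\frac1j$, so that $\lambda=1$.
\end{proof}

\begin{proposition}
  For $n\ge 3$ and $k\ge 3$, none of the axioms in Theorem~\ref{thm_main}(a) can be omitted, and (AS) cannot be weakened to (S).
\end{proposition}
\begin{proof}
  The game $v(x)=[x_1=m]+(k-2)[x_1=x_2=m]$ has $\Phi(v)=\frac1{2(k-1)}(k,k-2,0,\dots,0)$. Each of the following indices differs from $\Phi$ at this game.
  \begin{itemize}
    \item The index $2\Phi$ satisfies (NP), (T), and (AS).
    \item The constant index $(\frac1n,\dots,\frac1n)$ satisfies (E), (T), and (AS).
    \item The index with entries $\Phi_i^2/\sum_h\Phi_h^2$ satisfies (E), (NP), and (AS).
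    \item The index $w\mapsto\Sh(w^{(1)})$ satisfies (E), (NP), (T), and (S).\qedhere
  \end{itemize}
\end{proof}

With two players there are fewer antichains, and the answer changes.

\begin{theorem}
  \label{thm_two}
  Let $n=2$. Then $\Phi$ is the only power index satisfying (E), (NP), (T), and (AS) if and only if $j=k=2$ or $(j-2)(k-2)\ge 2$.
\end{theorem}
\begin{proof}
  Let $F$ satisfy the axioms and take $(i,h)=(1,2)$, so that $d=2c_1=-2c_2$. The increments vanish if both votes are intermediate. For $0<b<m$, Lemmas~\ref{lemma_line}
  and~\ref{lemma_exchange}(a) therefore give
  $$
    d((m,b),l)=-d((0,b),l)=d((b,0),l)=-d((b,m),l).
  $$
  Call this number $\alpha(b,l)$, and put $\beta(l)=d((m,0),l)=-d((0,m),l)$. The functions $\alpha$ and $\beta$ determine $F$. For our two indices they are constant:
  \begin{equation}
    \label{eq_two_values}
    \Phi:\ \alpha=\frac{1}{j(k-1)},\ \beta=\frac{2}{j(k-1)};\qquad\quad \Phi^{\bz}:\ \alpha=0,\ \beta=\frac1{k-1}.
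  \end{equation}
  For $j=k=2$ the only parameter is $\beta(1)$, so (E) gives $F=\Phi$. If $j,k\ge 3$, then $((a,0),1)$ and $((m,b),l)$ are incomparable and have the same label for all $0<a,b<m$ and $l\ge 2$. Hence
  \begin{equation}
    \label{eq_alpha_constant}
    \alpha\text{ is constant if } j,k\ge 3.
  \end{equation}

  For a game $v$ put $\delta(v)=v(m,0)-v(0,m)$ and
  $$
    \eta(v)=\sum_{0<b<m}\big(v(m,b)-v(0,b)+v(b,0)-v(b,m)\big).
  $$
  Then $j(k-1)\big(\widetilde v(\{1\})-\widetilde v(\{2\})\big)=2\delta(v)+\eta(v)$.

  Suppose that $(j-2)(k-2)\le 1$. If $\delta(v)\ge 1$, each summand of $\eta(v)$ is at least $\delta(v)-(k-1)\ge 2-k$ by monotonicity, so that $2\delta(v)+\eta(v)>0$. The case $\delta(v)\le-1$ is symmetric.
  Thus the players can be equivalent in $\widetilde v$ only if $\delta(v)=0$, and the index $v\mapsto\Sh(v^{(1)})$ satisfies all four axioms. It has $\alpha=0$ and $\beta(l)=0$ for $l\ge 2$. So it differs from
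  $\Phi$ unless $j=k=2$.

  Now suppose that $(j-2)(k-2)\ge 2$, and fix $1\le l\le k-1$. Let $v_0$ be the smallest game with $v_0(m,0)=l$ and $v_0(0,m)=l-1$. It has $\eta(v_0)=j-2>0$. Define a game $v_1\ge v_0$ by
  $$
    \big(v_1(0,b),\dots,v_1(m,b)\big)=\begin{cases}(0,\dots,0,l)&\text{if } b=0,\\ (l-1,l,\dots,l)&\text{if } 0<b<m,\\ (l-1,k-1,\dots,k-1)&\text{if } b=m.\end{cases}
  $$
  It has $\eta(v_1)=-(j-2)(k-2)\le-2$. Pass from $v_0$ to $v_1$ by adding one maximal missing element at a time. Each step changes $\eta$ by at most one and keeps the outcomes at $(m,0)$ and
  $(0,m)$. So some game $v$ on the way has $\delta(v)=1$ and $\eta(v)=-2$. By (AS), (\ref{eq_sum}), and (\ref{eq_alpha_constant}),
  $$
    0=F_1(v)-F_2(v)=\beta(l)+\alpha\,\eta(v)=\beta(l)-2\alpha.
  $$
  By (\ref{eq_two_values}), $F$ is a multiple of $\Phi$, and (E) gives $F=\Phi$.
\end{proof}

If we use (AI), two players need no separate statement.

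\begin{theorem}
  \label{thm_invariance}
  Let $n\ge 2$. If $k\ge 3$ or $j=2$, then $\Phi$ is the only power index satisfying (E), (S), (NP), (T), and (AI). If $k=2$ and $j\ge 3$, these axioms are satisfied exactly by the indices
  $\lambda\Phi+(1-\lambda)\Phi^{\bz}$ with $\lambda\in\R$.
\end{theorem}
\begin{proof}
  The listed indices satisfy the axioms, see Proposition~\ref{prop_floor}. Conversely, the axioms imply (AS) by Proposition~\ref{prop_relations}, so Theorem~\ref{thm_main} settles $n\ge 3$.
  Let $n=2$ and keep the notation of the previous proof. By (AI), $d(C)=0$ for every antichain $C$ whose addition to $u_C$ does not change the average game.

  By (\ref{eq_effect}) this applies to $C=\{((m,0),l),((0,m),l')\}$, so $\beta$ is constant. This settles $j=2$. If $j,k\ge 3$, it also applies to
  $C=\{((m,0),1),((0,1),1),((1,m),2)\}$. Together with (\ref{eq_alpha_constant}) we get $\beta=2\alpha$, and hence $F=\Phi$.

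  Finally let $k=2$ and $j\ge 3$. For $0<b<m$, add $((m,b),1)$ to the game $x\mapsto[x_2>b]$, in which player~$1$ is null. The resulting game $w_b$ has $F_1(w_b)=\alpha(b,1)/2$,
  $\widetilde{w_b}(\{1\})=\frac1j$, and $\widetilde{w_b}(\{2\})=1$. By (AI), $\alpha$ is constant. By (\ref{eq_two_values}), $F$ is a linear combination of $\Phi$ and $\Phi^{\bz}$, and its coefficients sum to one by (E).
\end{proof}

Theorem~\ref{thm_invariance} contains \cite[Theorem 5.1]{KMT}. Indeed, (AC) implies (T) and (AI). For $k=2$ and $j\ge 3$ we need one more instance of (AC). By Example~\ref{ex_test}, the average
game of $v^*$ is a convex combination of those of $x\mapsto[x_1=m]$ and $x\mapsto[x_2=m]$, with weights $\frac1j$ and $\frac{j-1}j$. This forces $F_1(v^*)=\frac1j$, that is, $\lambda=1$.

\section{A characterization for interval simple games}
\label{sec_interval}

From now on all games are interval simple games. The average game of $v$ is
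$$
  \widehat v(S)=\int_{[0,1]^n}\big(v(\bo_S,x_{-S})-v(\bz_S,x_{-S})\big)\,dx,
$$
and $\Psi(v)=\Sh(\widehat v)$, see \cite[Definition 6.2 and Theorem 6.1]{KMT}. The axioms and the notion of an admissible index are read with $\widehat v$ in place of $\widetilde v$.
The index $\Psi$ satisfies all axioms of Definition~\ref{def_axioms}, and Proposition~\ref{prop_relations} holds with the same proof.

The role of single profiles is now taken by the open faces of the cube. For disjoint coalitions $T,Z\ne N$ we call
$$
  P_{T,Z}=\{x\in[0,1]^n:T(x)=T,\ Z(x)=Z\}
$$
a \emph{face}. It is \emph{two-sided} if $T$ and $Z$ are both non-empty. The faces partition $[0,1]^n\setminus\{\bz,\bo\}$. With the Lebesgue measure of the appropriate dimension we have
\begin{equation}
  \label{eq_faces}
  \widehat v(S)=\int_{P_{S,\emptyset}}v-\int_{P_{\emptyset,S}}v\qquad\text{for }\emptyset\ne S\subsetneq N.
\end{equation}

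For a face $P$, let $u_P(x)=1$ if $x\notin P$ and $x\ge y$ for some $y\in P$, and let $u_P(x)=0$ otherwise. This is a game, and it remains one if its values on $P$ are replaced by any monotone
function $f\colon P\to[0,1]$. We call this \emph{inserting} $f$. Thus $\{(x,l):x\in P,\ 0<l\le f(x)\}$ is an amendment. For an index $F$ with (T) we denote its value by $\nu(P,f)$.
Lemma~\ref{lemma_valuation} gives
\begin{equation}
  \label{eq_sum_faces}
  F(v)=F(o)+\sum_P\nu(P,v|_P).
\end{equation}
If $\tau$ is a transposition with $\tau P\ne P$, then no profile of $P$ is comparable with a profile of $\tau P$. In this case the $\tau$-invariant game $u_P\vee u_{\tau P}$ vanishes on both faces, and
monotone functions can be inserted on either or both of them.

\begin{lemma}
  \label{lemma_faces}
  Let $F$ be admissible.
  \begin{itemize}
    \item[(a)] Each vector $\nu(P_{T,Z},f)$ is constant on each of $T$, $Z$, and $N\setminus(T\cup Z)$. It is zero if the face is two-sided or if $T=Z=\emptyset$.
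    \item[(b)] Let $T,Z\subsetneq N\setminus\{i\}$ be disjoint, and let $f$ be a monotone $[0,1]$-valued function of $x_{-i}$, defined for $T(x_{-i})=T$ and $Z(x_{-i})=Z$. Then
      $$\nu_i(P_{T\cup\{i\},Z},f)+\nu_i(P_{T,Z},f)+\nu_i(P_{T,Z\cup\{i\}},f)=0.$$
  \end{itemize}
\end{lemma}
\begin{proof}
  (a) Let $P=P_{T,Z}$, let $\tau$ be the transposition of $i$ and $h$, and insert $f$ on $P$ into the $\tau$-invariant game $u_P\vee u_{\tau P}$. By (\ref{eq_faces}) the average game can change only at $T$ or $Z$,
  and it does not change if $P$ is two-sided. So $i$ and $h$ stay equivalent in the average game if they lie in the same one of the three sets or if $P$ is two-sided. In these cases (AS) gives
  $\nu_i(P,f)=\nu_h(P,f)$. The second claim follows because the entries of $\nu(P,f)$ sum to zero.

  (b) Let $P'$ be the domain of $f$. Put $u(x)=1$ if $x_{-i}\notin P'$ and $x_{-i}\ge y$ for some $y\in P'$, and $u(x)=0$ otherwise. Let $v(x)=f(x_{-i})$ if $x_{-i}\in P'$, and $v(x)=u(x)$ otherwise.
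  Since $P'$ contains neither $\bz$ nor $\bo$, both are games. Player $i$ is null in both, and by (\ref{eq_sum_faces}) the stated sum is $F_i(v)-F_i(u)$.
\end{proof}

For a function $\varphi\colon\R\to\R$, let $\varphi\circ\Psi$ be the index with entries $\varphi(\Psi_i(v))$. Recall that $\varphi$ is \emph{additive} if $\varphi(a+b)=\varphi(a)+\varphi(b)$ for all $a,b$.
Such a function is linear over $\mathbb{Q}$.

\begin{theorem}
  \label{thm_interval}
  Let $n\ge 2$. A power index $F$ for interval simple games satisfies (E), (NP), (T), and (AS) if and only if $F=\varphi\circ\Psi$ for an additive function $\varphi\colon\R\to\R$ with $\varphi(1)=1$.
\end{theorem}
\begin{proof}
  \underline{\emph{Existence}}: Apply $\varphi$ to the equations expressing the four axioms for $\Psi$.

  \underline{\emph{Uniqueness}}: Let $F$ satisfy the axioms. Put $P_i^+=P_{\{i\},\emptyset}$, $P_i^-=P_{\emptyset,\{i\}}$, and $\xi^i=\frac1{n-1}\big(e^i-\frac1n\bo\big)$. By Lemma~\ref{lemma_faces}(a) we have
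  $\nu(P_i^+,f)=\rho_i(f)\,\xi^i$ for some number $\rho_i(f)$.

  Let $i\ne h$, and let $f$ on $P_i^+$ and $f'$ on $P_h^+$ be monotone with the same integral. After inserting both into $u_{P_i^+}\vee u_{P_h^+}$, players $i$ and $h$ are still equivalent in the average game.
  So (AS) gives $\rho_i(f)=\rho_h(f')$. Comparing with constant functions, we find a single function $\varphi\colon[0,1]\to\R$ with $\rho_i(f)=\varphi(\int f)$ for all $i$ and $f$.
  Both parts of Lemma~\ref{lemma_faces}, the second with $T=Z=\emptyset$, now give
  \begin{equation}
    \label{eq_facets}
    \nu(P_i^\pm,f)=\pm\,\varphi\Big(\int f\Big)\,\xi^i.
  \end{equation}

  Next let $0\le a\le b$ with $a+b\le 1$. Consider the game
  $$
    u(x)=\begin{cases}0&\text{if } Z(x)\ne\emptyset,\\ b&\text{if } Z(x)=\emptyset\text{ and }|T(x)|\le 1,\\ 1&\text{if } Z(x)=\emptyset\text{ and }|T(x)|\ge 2.\end{cases}
  $$
  Let $v$ arise from $u$ by raising the outcome to $a+b$ on $P_1^+$ and to $a$ on all profiles with $Z(x)=\{1\}$. As $a\le b$, the function $v$ is monotone. All players are equivalent in $u$, and
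  $\widehat v=\widehat u$ by (\ref{eq_faces}). Hence $F(v)=F(u)$ by (E) and (AS). The two games differ only on $P_1^+$, $P_1^-$, and two-sided faces. So (\ref{eq_sum_faces}), (\ref{eq_facets}), and
  Lemma~\ref{lemma_faces}(a) yield
  $$
    \varphi(a+b)-\varphi(b)-\varphi(a)=0.
  $$
  Therefore $\varphi$ extends to an additive function on $\R$, by $\varphi(\pm r)=\pm q\,\varphi(r/q)$ for $r\ge 0$ and any integer $q>r$.

  The index $G=F-\varphi\circ\Psi$ is admissible. By (\ref{eq_faces}), inserting $f$ on $P_i^\pm$ changes $\Psi$ by $\pm(\int f)\,\xi^i$. The entries of $\xi^i$ are rational, so $\varphi\circ\Psi$ satisfies
  (\ref{eq_facets}) as well. From now on let $\nu$ refer to $G$. Then $\nu(P,f)=\bz$ whenever $P$ is $P_{\emptyset,\emptyset}$, two-sided, or one of the $P_i^\pm$.

  We show $\nu(P_{S,\emptyset},f)=\bz$ by induction on $s$. Let $2\le s\le n-1$ and $i\in S$, and apply Lemma~\ref{lemma_faces}(b) with $T=S\setminus\{i\}$ and $Z=\emptyset$. The second term vanishes by induction,
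  and the third belongs to a two-sided face. So $\nu(P_{S,\emptyset},f)$ is zero on $S$. It is constant on $N\setminus S$ and has sum zero, so it vanishes. The same argument, with the roles of $T$ and $Z$
  exchanged, applies to $P_{\emptyset,S}$. By (\ref{eq_sum_faces}), $G$ is constant, and by (NP) it is zero. Finally (E) gives $\varphi(1)=1$.
\end{proof}

\begin{corollary}
  \label{cor_interval}
  For interval simple games with $n\ge 2$, the index $\Psi$ is the only non-negative power index satisfying (E), (NP), (T), and (AS). It is also the only power index satisfying (E), (T), (AS), and (AD).
\end{corollary}
\begin{proof}
  In both cases $F=\varphi\circ\Psi$. For $0\le r\le 1$, player $1$ is a dummy of worth $r$ in the average game of $v_r(x)=rx_1+(1-r)x_2$, so that $F_1(v_r)=\varphi(r)$. Under (AD) we get
  $\varphi(r)=r$ directly. If $F$ is non-negative, then $\varphi\ge 0$ on $[0,1]$, so $\varphi$ is monotone. Since it fixes all rationals, it is the identity.
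\end{proof}

The characterization of $\Psi$ in \cite[Theorem 6.2]{KMT} is again a consequence: its axioms imply those of Theorem~\ref{thm_interval}, and they give $F_1(v_r)=rF_1(v_1)+(1-r)F_1(v_0)=r$.

\begin{proposition}
  None of the five conditions in the first statement of Corollary~\ref{cor_interval} can be omitted.
\end{proposition}
\begin{proof}
  For each condition we name an index other than $\Psi$ that satisfies the remaining four.
  \begin{itemize}
    \item For (E) take $2\Psi$, and for (NP) the constant index $(\frac1n,\dots,\frac1n)$.
    \item For (T) take the index with entries $\Psi_i^2/\sum_h\Psi_h^2$. It differs from $\Psi$ at $v_{1/3}$.
    \item For (AS) take the Shapley value of $S\mapsto v(\bo_S,\bz_{-S})$. In the game $v(x)=[x_1>0\text{ and }x_2=1]$ it gives $\frac12$ to player $1$, whereas $\Psi_1(v)=0$.
    \item For non-negativity take $\varphi\circ\Psi$, where $\varphi$ is an additive function with $\varphi(1)=1$ other than the identity. Such functions are obtained from a basis of $\R$ over $\mathbb{Q}$.\qedhere
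  \end{itemize}
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abe}
T.~Abe. Self-duality and transfer in voting games. arXiv:2606.01018, 2026.

\bibitem{BernardiFreixas}
G.~Bernardi and J.~Freixas. An axiomatization for two power indices for $(3,2)$-simple games. \emph{International Game Theory Review}, 21(1), 2019.

\bibitem{Dubey}
P.~Dubey. On the uniqueness of the Shapley value. \emph{International Journal of Game Theory}, 4(3):131--139, 1975.

\bibitem{DubeyEinyHaimanko}
P.~Dubey, E.~Einy, and O.~Haimanko. Compound voting and the Banzhaf index. \emph{Games and Economic Behavior}, 51(1):20--30, 2005.

\bibitem{EinyHaimanko}
E.~Einy and O.~Haimanko. Characterization of the Shapley-Shubik power index without the efficiency axiom. \emph{Games and Economic Behavior}, 73(2):615--621, 2011.

\bibitem{FelsenthalMachover}
D.~S. Felsenthal and M.~Machover. \emph{The Measurement of Voting Power}. Edward Elgar, 1998.

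\bibitem{Freixas2005}
J.~Freixas. The Shapley-Shubik power index for games with several levels of approval in the input and output. \emph{Decision Support Systems}, 39(2):185--195, 2005.

\bibitem{Freixas2019}
J.~Freixas. A value for $j$-cooperative games: some theoretical aspects and applications. In E.~Algaba, V.~Fragnelli, and J.~S\'anchez-Soriano, editors, \emph{Handbook of the Shapley Value}. CRC Press, 2019.

\bibitem{FreixasZwicker}
J.~Freixas and W.~S. Zwicker. Weighted voting, abstention, and multiple levels of approval. \emph{Social Choice and Welfare}, 21(3):399--431, 2003.

\bibitem{Kurz2014}
S.~Kurz. Measuring voting power in convex policy spaces. \emph{Economies}, 2(1):45--77, 2014.

\bibitem{KMT2019}
S.~Kurz, I.~Moyouwou, and H.~Touyem. An axiomatization of the Shapley-Shubik index for interval decisions. arXiv:1907.01323, 2019.

\bibitem{KMT}
S.~Kurz, I.~Moyouwou, and H.~Touyem. Axiomatizations for the Shapley-Shubik power index for games with several levels of approval in the input and output.
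\emph{Social Choice and Welfare}, 56, 2021. Statement numbers refer to arXiv:2001.10197.

\bibitem{LaruelleValenciano}
A.~Laruelle and F.~Valenciano. Shapley-Shubik and Banzhaf indices revisited. \emph{Mathematics of Operations Research}, 26(1):89--104, 2001.

\bibitem{Shapley}
L.~S. Shapley. A value for $n$-person games. In H.~W. Kuhn and A.~W. Tucker, editors, \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem{ShapleyShubik}
L.~S. Shapley and M.~Shubik. A method for evaluating the distribution of power in a committee system. \emph{American Political Science Review}, 48(3):787--792, 1954.

\end{thebibliography}

\end{document}
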